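\documentclass[10pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\law}{\stackrel{\mathcal D}{\longrightarrow}}
\newenvironment{demo}{\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{The wavelet variation of the Rosenblatt process: a short proof of the noncentral limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bardet and Tudor proved that the centered and renormalized sample variance of the wavelet coefficients of a Rosenblatt process converges in law to a Rosenblatt random variable. Their proof finds the limit of every cumulant. We derive the theorem, for one scale or for several scales, from a single covariance estimate which follows from the mean value theorem. The proof covers every self-similarity index $H\in(1/2,1)$ and every nonzero integrable wavelet with zero mean and support in $[0,1]$. It also bounds the mean square distance between the statistic and a multiple of the last value of the process.
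\end{abstract}

\maketitle

\section{Introduction}

A process $(X_t)_{t\geq 0}$ is called self-similar with index $H$ when its law is invariant under the maps $X\mapsto (a^{-H}X_{at})_{t\geq0}$, $a>0$. If it also has stationary increments and $\E X_1^2=1$, then
\begin{equation}\label{cov}
\E (X_sX_t)=\Gamma_H(s,t):=\frac12\big(s^{2H}+t^{2H}-|t-s|^{2H}\big).
\end{equation}
The Gaussian example is the fractional Brownian motion (fBm) $B^H$. For $1/2<H<1$ there is a second example, the Rosenblatt process $R^H$, which lives in the second Wiener chaos and arises in the limit theorems of Taqqu \cite{Ta} and of Dobrushin and Major \cite{DM}.

Wavelets give a classical way to estimate $H$ (see \cite{Fl} and \cite{Ba} for the fBm). Throughout the paper, $\psi:\R\to\R$ is an integrable function which vanishes outside $[0,1]$, is not almost everywhere zero, and satisfies $\int_0^1\psi(x)dx=0$. Its number of vanishing moments $Q\geq1$ is the least integer $p$ such that $\int_0^1x^p\psi(x)dx\neq0$. For real numbers $a>0$ and $N\geq 2a$, put $N_a=[N/a]-1$ and
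\begin{equation}\label{VN}
d(a,i)=\sqrt a\int_0^1\psi(x)X_{a(x+i)}\,dx,\qquad
V_N(a)=\frac1{N_a}\sum_{i=1}^{N_a}\Big(\frac{d^2(a,i)}{\E\, d^2(a,i)}-1\Big).
\end{equation}
The error of the wavelet estimator of $H$ is governed by $V_N(a)$. We will use the constants
\begin{gather*}
H'=\frac{H+1}2,\qquad d_H=\frac1{H+1}\Big(\frac{2(2H-1)}{H}\Big)^{1/2},\\
C_\psi(\theta)=-\frac12\int_0^1\!\!\int_0^1\psi(x)\psi(x')|x-x'|^{2\theta}dx\,dx',\qquad
C_{T_2}(H)=4d_H\frac{C_\psi(H')}{C_\psi(H)}.
\end{gather*}
The main theorem of Bardet and Tudor \cite[Theorem 3]{BT} states that, if $X=R^H$ and $\psi$ is continuous, then for all $Q\geq1$ and $H\in(1/2,1)$,
\begin{equation}\label{BTthm}
C_{T_2}^{-1}(H)\,N_a^{1-H}\,V_N(a)\law R_1^H\qquad (N\to\infty).
\end{equation}
Their Theorem 4 gives the joint limit for the scales $a,2a,\ldots,\ell a$.

Our aim is to give a short proof of both theorems. We show that
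\begin{equation}\label{intro}
\E\Big(C_{T_2}^{-1}(H)\,N_a^{1-H}\,V_N(a)-N^{-H}R_N^H\Big)^2\longrightarrow0\qquad (N/a\to\infty),
\end{equation}
with an explicit rate. The variable $N^{-H}R^H_N$ has the law of $R_1^H$, which gives (\ref{BTthm}). It does not depend on $a$, which gives the joint limit.

Let us recall the existing methods. In \cite{BT} the statistic is split into a term $T_2$ in the second chaos and a negligible term $T_4$ in the fourth chaos. For each $k$, the $k$th cumulant of $T_2$ is written as a $k$-fold sum of $4k$-fold integrals, and its limit is found through Riemann sums of a singular function. The computation is then repeated for several scales. The closest work to ours is that of Tudor and Viens \cite{TV}, extended to longer discrete filters by Chronopoulou, Tudor and Viens \cite{CTV}. They showed that the renormalized quadratic variation of $R^H$ on $[0,1]$ converges in mean square to $R^H_1$ itself, so the idea of comparing the statistic with the observed process is theirs. They compute the asymptotic variance of $T_2$ and prove that its kernel converges in $\LL^2$. For $H<2/3$ they go on to study the difference between $T_2$ and its limit, and the cancellation on which we rely is implicit in that further computation. Garino, Nourdin, Nualart and Salamat \cite{GNNS}, who treat time integrals of polynomials of Hermite-driven moving averages, also prove the convergence of rescaled kernels. To do so they pass to the limit in norms and inner products given by singular integrals; see also \cite{AM}. Related quadratic functionals are studied in the spectral domain in \cite{CRTT} and \cite{Tr}. Several of these papers cover models that we do not consider.

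Our proof computes no limit of a cumulant, of a kernel or of a variance. The $i$th summand of $T_2$ and the increment $R^H_{i+1}-R^H_i$ are each described by a finite measure on the unit square. The covariance between two distant translates of such a variable is of order $|i-j|^{2H-2}$, with a coefficient which involves only the total mass of the measure. {\em If the mass is zero, the covariances are summable.} We therefore subtract from each summand the multiple of the increment which has the same mass. The increments telescope, and what is left has a variance of order at most $N_a$. The singularity on the diagonal concerns only the indices $|i-j|\leq1$, for which the Cauchy--Schwarz inequality is enough.

We keep from \cite{TV} and \cite{BT} the decomposition $T_2+T_4$, and from \cite{BT} the idea of bounding $T_4$ without symmetrizing its kernel. No result of \cite{BT} is assumed. The only facts that we quote are the basic properties of multiple integrals and the integral representations of the two processes.

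The paper is organized as follows. Section \ref{Prem} recalls these facts and proves the covariance estimate. Section \ref{SecFBM}, which is not needed later, applies it to the fBm with $Q=1$ and index larger than $3/4$. Section \ref{SecROS} proves (\ref{intro}) and the two theorems. Section \ref{Appli} treats a Rosenblatt process observed at integer times, and the estimator of $H$, when $\psi$ is Lipschitz and $\sqrt N\ll a\ll N$.

\section{Preliminaries}\label{Prem}

We fix $H\in(1/2,1)$, so that $H'\in(3/4,1)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $\LL^2(\R_+^p)$, and $\|\cdot\|_2$ for the norm of $\LL^2(\Omega)$. The letter $C$ denotes a constant which depends only on $H$ and $\psi$ (in Lemmas \ref{key} and \ref{mass}, only on $H$ and $\mu$).

\subsection{Multiple Wiener-It\^o integrals}

Let $I_p$ be the multiple integral of order $p\geq1$ with respect to a Brownian motion $(W_t)_{t\geq0}$. We need the following facts (see \cite[Section 1.1.2]{Nu}). The map $I_p$ is linear on $\LL^2(\R_+^p)$, and
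\begin{equation}\label{isom}
\E\, I_p(f)=0,\qquad \E\, I_p(f)^2\leq p!\,\|f\|^2 .
\end{equation}
For $f\in\LL^2(\R_+)$ and for a symmetric $g\in\LL^2(\R_+^2)$, the product formula reads
\begin{align}
I_1(f)^2-\E\, I_1(f)^2&=I_2(f\otimes f),\label{prod1}\\
I_2(g)^2-\E\, I_2(g)^2&=I_4(g\otimes g)+4I_2(g\otimes_1g),\label{prod2}
\end{align}
where $(g\otimes_1g)(y_1,y_2)=\int_0^\infty g(y_1,z)g(y_2,z)dz$ satisfies $\|g\otimes_1g\|\leq\|g\|^2$.

\subsection{The two processes and their wavelet coefficients}

For $u>0$, let $k_u$ be the nonnegative function
$$
k_u(y)=\Big(\frac{H'(2H'-1)}{\beta(2-2H',H'-\frac12)}\Big)^{1/2}\Big(\frac uy\Big)^{H'-\frac12}(u-y)^{H'-\frac32}\,1_{(0,u)}(y),
$$
where $\beta$ is the beta function. It is denoted by $\partial_1K^{H'}(u,y)$ in \cite{BT}. It satisfies the classical identity (see \cite[Section 5.1.3]{Nu})
\begin{equation}\label{gram}
\int_0^\infty k_u(y)k_v(y)\,dy=r(u-v),\qquad r(x):=H'(2H'-1)\,|x|^{H-1},
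\end{equation}
both sides being infinite when $u=v$. The fBm of index $H'$ and the Rosenblatt process of index $H$ are the continuous versions of
\begin{equation}\label{rep}
B^{H'}_t=I_1\Big(\int_0^tk_u\,du\Big),\qquad R^H_t=d_H\,I_2\Big(\int_0^tk_u\otimes k_u\,du\Big).
\end{equation}
Their covariances are $\Gamma_{H'}$ and $\Gamma_H$ (see \cite{Nu} and \cite{Tu}). We set
$$
Z_N=N^{-H}R^H_N .
$$
By Brownian scaling and the relation $k_{au}(ay)=a^{H'-3/2}k_u(y)$, the law of $(a^{-H'}B^{H'}_{at},a^{-H}R^H_{at})_{t\geq0}$ does not depend on $a>0$. Hence $Z_N$ has the law of $R^H_1$ and, whether $X=B^{H'}$ or $X=R^H$,
\begin{equation}\label{scale}
\big(V_N(a),Z_N\big)\quad\mbox{has the same law as}\quad\big(V_{N/a}(1),Z_{N/a}\big).
\end{equation}
It will therefore be enough to work with $a=1$.

If $X$ has covariance $\Gamma_\theta$ with $0<\theta<1$, then $\E\, d^2(a,i)=a^{2\theta+1}C_\psi(\theta)$, because $\int\psi=0$. Writing $|x|^{2\theta}=b_\theta\int_\R(1-\cos x\xi)|\xi|^{-2\theta-1}d\xi$ with $b_\theta>0$, we get
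$$
C_\psi(\theta)=\frac{b_\theta}2\int_\R|\widehat\psi(\xi)|^2|\xi|^{-2\theta-1}d\xi>0 .
$$
Thus $V_N(a)$ is well defined and $C_{T_2}(H)>0$, whatever the value of $Q$.

Finally, consider the bounded function $\Psi(u)=\int_u^1\psi(x)dx$ on $[0,1]$, and put
$$
M=\int_0^1\Psi(u)\,du=\int_0^1x\psi(x)\,dx ,
$$
so that $M=0$ if and only if $Q\geq2$. Since $\int\psi=0$, we have $d(1,i)=\int_0^1\psi(x)(X_{i+x}-X_i)dx$. The bounded linear maps $I_1$ and $I_2$ commute with this integral, and Fubini's theorem gives
\begin{align}
d(1,i)&=I_1(f_i), & f_i&=\int_0^1\Psi(u)\,k_{i+u}\,du, &&\mbox{if } X=B^{H'},\label{fi}\\
d(1,i)&=d_HI_2(g_i), & g_i&=\int_0^1\Psi(u)\,k_{i+u}\otimes k_{i+u}\,du, &&\mbox{if } X=R^H.\label{gi}
\end{align}

\subsection{A covariance estimate}

For a finite signed Borel measure $\mu$ on $[0,1]^2$ and an integer $i\geq1$, consider the kernel
$$
(\K_i\mu)(y_1,y_2)=\int k_{i+u}(y_1)\,k_{i+v}(y_2)\,\mu(du,dv).
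$$
If $\mu\geq0$, Tonelli's theorem and (\ref{gram}) give the equality, in $[0,\infty]$,
\begin{equation}\label{inner}
\langle\K_i\mu,\K_j\mu\rangle=\iint r(i-j+u-u')\,r(i-j+v-v')\,\mu(du,dv)\,\mu(du',dv').
\end{equation}
In particular $\|\K_i|\mu|\,\|$ does not depend on $i$. We call $\mu$ {\it admissible} if this norm is finite. The admissible measures form a vector space, which $\K_i$ maps linearly into $\LL^2(\R_+^2)$. They satisfy (\ref{inner}) by Fubini's theorem, since $\langle\K_i|\mu|,\K_j|\mu|\rangle<\infty$.

The basic example is the uniform probability measure $\Delta$ on the diagonal $\{(u,u):0\leq u\leq1\}$. It is admissible because $r^2$ is locally integrable when $H>1/2$, and (\ref{rep}) shows that
\begin{equation}\label{incr}
R^H_{i+1}-R^H_i=d_H\,I_2(\K_i\Delta).
\end{equation}

\begin{lemma}\label{key}
Let $\mu$ be admissible, with mass $m=\mu([0,1]^2)$. For all $i,j\geq1$, with $h=|i-j|$,
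$$
|\langle\K_i\mu,\K_j\mu\rangle|\leq C\big(m^2(1+h)^{2H-2}+(1+h)^{2H-3}\big).
$$
\end{lemma}
\begin{demo}
We may assume that $i\geq j$. The Cauchy--Schwarz inequality bounds the left side by $\|\K_1|\mu|\,\|^2$, which settles the case $h\leq1$. If $h\geq2$, then $h+s\geq h/2$ for $|s|\leq1$, so the gradient of $(s,t)\mapsto r(h+s)r(h+t)$ is bounded by $Ch^{2H-3}$ on $[-1,1]^2$. By the mean value theorem, the integrand in (\ref{inner}) differs from the constant $r(h)^2$ by at most $Ch^{2H-3}$. Hence the integral differs from $m^2r(h)^2$ by at most $Ch^{2H-3}$.
\end{demo}

It follows that, to first order, the partial sums of $I_2(\K_i\mu)$ depend on $\mu$ only through its mass.

\begin{lemma}\label{mass}
Let $\mu$ be admissible, with mass $m$. For every real $N\geq2$, with $n=[N]-1$,
$$
\Big\|n^{-H}\sum_{i=1}^nI_2(\K_i\mu)-\frac m{d_H}\,Z_N\Big\|_2\leq C\,n^{\frac12-H}.
$$
\end{lemma}
\begin{demo}
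The measure $\mu_0=\mu-m\Delta$ is admissible and has mass zero. By (\ref{incr}), (\ref{isom}) and Lemma \ref{key},
\begin{align*}
\E\Big(\sum_{i=1}^nI_2(\K_i\mu)-\frac m{d_H}\big(R^H_{n+1}-R^H_1\big)\Big)^2
&\leq2\sum_{i,j=1}^n\langle\K_i\mu_0,\K_j\mu_0\rangle\\
&\leq Cn\sum_{h\geq0}(1+h)^{2H-3}\leq Cn,
\end{align*}
because $2H-3<-1$. It remains to adjust the endpoints. Since $n+1\leq N<n+2$ and $\|R^H_t-R^H_s\|_2=|t-s|^H$,
\begin{align*}
\big\|n^{-H}(R^H_{n+1}-R^H_1)-Z_N\big\|_2
&\leq n^{-H}\big(\|R^H_{n+1}-R^H_N\|_2+\|R^H_1\|_2\big)+(N/n)^H-1\\
&\leq 2n^{-H}+2/n,
\end{align*}
which is at most $4n^{\frac12-H}$.
\end{demo}

\section{The case of the fractional Brownian motion}\label{SecFBM}

As a first application we recover Theorem 2 of \cite{BT}. For the quadratic variation of the fBm, a mean square estimate with the same exponent is due to Breton and Nourdin \cite{BN}.

\begin{theorem}\label{fbm}
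Let $X=B^{H'}$ with $3/4<H'<1$, let $H=2H'-1$, and assume that $Q=1$. Put $\ell_2=M^2/(d_HC_\psi(H'))$. Then, for all $a>0$ and $N\geq2a$,
$$
\big\|\ell_2^{-1}N_a^{2-2H'}V_N(a)-Z_N\big\|_2\leq C\,N_a^{\frac32-2H'}.
$$
In particular, $\ell_2^{-1}N_a^{2-2H'}V_N(a)\law R_1^{2H'-1}$ as $N/a\to\infty$.
\end{theorem}
\begin{demo}
By (\ref{scale}) we may take $a=1$; let $n=[N]-1$. The measure $\mu(du,dv)=\Psi(u)\Psi(v)\,du\,dv$ has mass $M^2$. It is admissible by (\ref{inner}), since $\Psi$ is bounded and $r$ is locally integrable. As $\K_i\mu=f_i\otimes f_i$, formulas (\ref{fi}) and (\ref{prod1}) give
$$
n^{2-2H'}V_N(1)=\frac{n^{-H}}{C_\psi(H')}\sum_{i=1}^nI_2(\K_i\mu),
$$
and Lemma \ref{mass} concludes the proof.
\end{demo}

\section{The Rosenblatt case}\label{SecROS}

\subsection{Chaos expansion and the term $T_4$}

From now on $X=R^H$. We first take $a=1$, $N\geq2$ and $n=[N]-1$. By (\ref{gi}) and (\ref{prod2}), we have $V_N(1)=T_2+T_4$, where
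\begin{equation}\label{dec}
T_2=\frac{4d_H^2}{n\,C_\psi(H)}\sum_{i=1}^nI_2(g_i\otimes_1g_i),\qquad
T_4=\frac{d_H^2}{n\,C_\psi(H)}\sum_{i=1}^nI_4(g_i\otimes g_i).
\end{equation}
Define
$$
\varepsilon_n=\begin{cases}
n^{\frac12-H}&\mbox{if } Q\geq2 \mbox{ or } H<3/4,\\
n^{-\frac14}\sqrt{1+\log n}&\mbox{if } Q=1 \mbox{ and } H=3/4,\\
n^{H-1}&\mbox{if } Q=1 \mbox{ and } H>3/4.
\end{cases}
$$
In all three cases $\varepsilon_n\geq n^{\frac12-H}$ and $\varepsilon_n\to0$.

\begin{prop}\label{T4}
We have $\|n^{1-H}T_4\|_2\leq C\,\varepsilon_n$.
\end{prop}
\begin{demo}
The kernel $g_i$ is the image under $\K_i$ of the measure $\Psi(u)\Delta(du,dv)$, which is admissible and has mass $M$. By (\ref{isom}) and Lemma \ref{key},
$$
\E\big(n^{1-H}T_4\big)^2\leq Cn^{-2H}\sum_{i,j=1}^n\langle g_i,g_j\rangle^2
\leq Cn^{1-2H}\sum_{h=1}^n\big(M^4h^{4H-4}+h^{4H-6}\big).
$$
Since $M=0$ when $Q\geq2$, the right side is at most $C\varepsilon_n^2$.
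\end{demo}

\subsection{The term $T_2$ and the limit theorems}

\begin{prop}\label{T2}
We have $\|n^{1-H}T_2-C_{T_2}(H)Z_N\|_2\leq C\,n^{\frac12-H}$.
\end{prop}
\begin{demo}
Integrating first in the contracted variable and using (\ref{gram}), we obtain
$$
g_i\otimes_1g_i=\K_i\nu,\qquad\mbox{where}\quad\nu(du,dv)=\Psi(u)\Psi(v)\,r(u-v)\,du\,dv .
$$
To justify this, let $\bar g_i\in\LL^2(\R_+^2)$ be defined as $g_i$ with $|\Psi|$ in place of $\Psi$. Tonelli's theorem gives $\K_i|\nu|=\bar g_i\otimes_1\bar g_i\in\LL^2(\R_+^2)$. So $\nu$ is admissible, and Fubini's theorem applies at almost every $(y_1,y_2)$.

Since $\int_0^x\!\int_0^{x'}r(u-v)\,dv\,du=\Gamma_{H'}(x,x')$ and $\int\psi=0$, the mass of $\nu$ is
$$
\int_0^1\!\!\int_0^1\psi(x)\psi(x')\,\Gamma_{H'}(x,x')\,dx\,dx'=C_\psi(H').
$$
We apply Lemma \ref{mass} to $\nu$ and multiply by $4d_H^2/C_\psi(H)$. The coefficient of $Z_N$ becomes $4d_HC_\psi(H')/C_\psi(H)=C_{T_2}(H)$.
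\end{demo}

We can now state the main result, which contains Theorem 3 of \cite{BT}.

\begin{theorem}\label{Ros}
Let $X=R^H$ with $1/2<H<1$, and let $Q\geq1$ be arbitrary. For all $a>0$ and $N\geq2a$,
\begin{equation}\label{main}
\big\|C_{T_2}^{-1}(H)\,N_a^{1-H}\,V_N(a)-N^{-H}R^H_N\big\|_2\leq C\,\varepsilon_{N_a}.
\end{equation}
In particular, as $N/a\to\infty$, whether $a$ is fixed or depends on $N$,
$$
C_{T_2}^{-1}(H)\,N_a^{1-H}\,V_N(a)\law R_1^H .
$$
\end{theorem}
\begin{demo}
For $a=1$, inequality (\ref{main}) is the sum of Propositions \ref{T4} and \ref{T2}. The general case follows from (\ref{scale}). The convergence holds because $Z_N$ has the law of $R_1^H$ for every $N$.
\end{demo}

The case of several scales needs no further computation.

\begin{theorem}\label{Mult}
Under the assumptions of Theorem \ref{Ros}, for every fixed $\ell\geq1$, as $N/a\to\infty$,
$$
\Big(C_{T_2}^{-1}(H)\,N_{ja}^{1-H}\,V_N(ja)\Big)_{1\leq j\leq\ell}\law\big(R_1^H,\ldots,R_1^H\big).
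$$
\end{theorem}
\begin{demo}
By (\ref{main}), the difference between this vector and $(Z_N,\ldots,Z_N)$ tends to zero in $\LL^2(\Omega)$.
\end{demo}

\begin{remark}
Theorem 4 of \cite{BT} describes the limit by saying that its linear combination with coefficients $\lambda_1,\ldots,\lambda_\ell$ has $k$th cumulant $\sum_{j_1,\ldots,j_k}\lambda_{j_1}\cdots\lambda_{j_k}\,c_k(R^H_1)$, where $c_k(R_1^H)$ is the $k$th cumulant of $R_1^H$. This is the $k$th cumulant of $(\lambda_1+\cdots+\lambda_\ell)R_1^H$, so Theorem \ref{Mult} gives exactly that limit.
\end{remark}

\begin{remark}
From (\ref{cov}) we get $\E(Z_{2N}-Z_N)^2=2-2^H>0$. Hence, for fixed $a$, the renormalized statistics of Theorems \ref{fbm} and \ref{Ros} do not converge in $\LL^2(\Omega)$. For the fBm this was pointed out in \cite{BT}.
\end{remark}

\begin{remark}
The masses explain the role of the vanishing moments. For the fBm the mass is $M^2$, and a second vanishing moment cancels it. For the Rosenblatt process the mass is $C_\psi(H')$, which is positive for every wavelet.
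\end{remark}

\section{Applications}\label{Appli}

In this section $N$ and $a$ are integers, and $\psi$ is in addition Lipschitz on $\R$. This includes the case $\psi\in\mathcal C^m(\R)$, $m\geq1$, considered in \cite{BT}.

\subsection{Approximated wavelet coefficients}

When only $R^H_1,\ldots,R^H_N$ are observed, one replaces $d(a,i)$ and $V_N(a)$ by
$$
e(a,i)=\frac1{\sqrt a}\sum_{l=1}^N\psi\Big(\frac la-i\Big)R^H_l,\qquad
\widehat V_N(a)=\frac1{N_a}\sum_{i=1}^{N_a}\Big(\frac{e^2(a,i)}{a^{2H+1}C_\psi(H)}-1\Big).
$$
The next result recovers the Rosenblatt case of \cite[Proposition 3]{BT}, under the same conditions on the scales.

\begin{prop}\label{sample}
If $\psi$ is Lipschitz and $2a\leq N\leq a^2$, then
$$
N_a^{1-H}\,\E\big|\widehat V_N(a)-V_N(a)\big|\leq C\,(N/a^2)^H .
$$
Consequently, if $a=a_N$ satisfies $N/a_N\to\infty$ and $N/a_N^2\to0$, the convergences in law of Theorems \ref{Ros} and \ref{Mult} hold with $\widehat V_N$ in place of $V_N$.
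\end{prop}
\begin{demo}
Let $1\leq i\leq N_a$, so that $a(i+1)\leq N$, and put $x_a=[ax]/a$. Then $e(a,i)=\sqrt a\int_0^1\psi(x_a)R^H_{a(i+x_a)}dx$, and so
\begin{multline*}
\frac{e(a,i)-d(a,i)}{\sqrt a}=\int_0^1\psi(x_a)\big(R^H_{a(i+x_a)}-R^H_{a(i+x)}\big)dx\\
+\int_0^1\big(\psi(x_a)-\psi(x)\big)R^H_{a(i+x)}\,dx .
\end{multline*}
Since $|x-x_a|\leq1/a$, Minkowski's inequality bounds the $\LL^2(\Omega)$ norm of the right side by $C(1+N^H/a)$. Let $\tilde e$ and $\tilde d$ denote $e(a,i)$ and $d(a,i)$ divided by $(a^{2H+1}C_\psi(H))^{1/2}$. We have $\|\tilde d\|_2=1$ and $\|\tilde e-\tilde d\|_2\leq C\eta$, where $\eta=a^{-H}+(N/a)^H/a$. As $1-H<H$ and $a\leq N\leq a^2$,
$$
\eta\leq(N/a)^{1-H}\eta\leq(N/a^2)^H+N/a^2\leq2\,(N/a^2)^H\leq2 .
$$
Therefore $\E|\tilde e^2-\tilde d^2|\leq\|\tilde e-\tilde d\|_2\,\|\tilde e+\tilde d\|_2\leq C\eta$. Averaging over $i$ and multiplying by $N_a^{1-H}\leq(N/a)^{1-H}$ gives the bound. The last assertion follows by applying it to the scales $ja_N$, $1\leq j\leq \ell$.
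\end{demo}

\subsection{Estimation of $H$}

Suppose that $\sigma R^H$ is observed at times $1,\ldots,N$, with $\sigma>0$ unknown. The mean of its squared approximated coefficients at scale $a$ is
$$
\widehat I_N(a)=\sigma^2C_\psi(H)\,a^{2H+1}\big(1+\widehat V_N(a)\big).
$$
Fix $\ell\geq2$ and put $L=\ell^{-1}\sum_{j=1}^\ell\log j$. The least squares regression of $\log\widehat I_N(ja_N)$ on $\log j$ gives the estimator
$$
\widehat H_N=\frac12\sum_{j=1}^\ell w_j\log\widehat I_N(ja_N)-\frac12,\qquad
w_j=\frac{\log j-L}{\sum_{l=1}^\ell(\log l-L)^2}.
$$

\begin{prop}\label{estim}
If $\psi$ is Lipschitz, $N/a_N\to\infty$ and $N/a_N^2\to0$, then
$$
\Big(\frac N{a_N}\Big)^{1-H}\big(\widehat H_N-H\big)\law\frac{C_{T_2}(H)}2\Big(\sum_{j=1}^\ell w_j\,j^{1-H}\Big)R_1^H ,
$$
and the constant in front of $R_1^H$ is positive.
\end{prop}
\begin{demo}
By Proposition \ref{sample}, the variables $(N/a_N)^{1-H}\widehat V_N(ja_N)$, $1\leq j\leq\ell$, converge jointly in law to the variables $C_{T_2}(H)\,j^{1-H}R_1^H$. In particular the logarithms are defined with probability tending to one. Since $\sum_jw_j=0$ and $\sum_jw_j\log j=1$,
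$$
\widehat H_N-H=\frac12\sum_{j=1}^\ell w_j\log\big(1+\widehat V_N(ja_N)\big),
$$
and the convergence follows from $\log(1+x)=x+O(x^2)$ as $x\to0$. Finally,
$$
2\ell\sum_jw_j\,j^{1-H}=\sum_{j,l}(w_j-w_l)\big(j^{1-H}-l^{1-H}\big)>0,
$$
because both sequences are strictly increasing.
\end{demo}

\begin{remark}
This is the Rosenblatt case of \cite[Proposition 4]{BT}, with the limit made explicit. In the arXiv version of \cite{BT} the formula for the limit is written without the factors $C_{T_2}(H)\,j^{1-H}$. They are needed, since the weights $w_j$ sum to zero and the components of the limit in Theorem \ref{Mult} are equal.
\end{remark}

\end{document}
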